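# The Primal Iterates of SQP Can Have Q-Order One

Claude

*Autonomous unpublished manuscript*

**Abstract** Near a regular minimizer, the usual sequential quadratic programming (SQP) method converges Q-quadratically in the primal–dual variables, while supercalmness gives only a Q-superlinear rate for the primal iterates. We ask whether the primal rate can be improved, at least for typical starting points, and show that in general it cannot. We exhibit a polynomial program in five variables whose primal iterates have Q-order exactly one from all but a fraction $O(r^{1/6})$ of the starting points within distance $r$ of the primal–dual solution. The program satisfies the linear independence constraint qualification and the strong second-order sufficient condition, though not strict complementarity, and it can be taken convex. We also give an equality-constrained cubic program satisfying the same two conditions. Its primal iterates are Q-quadratic from no nearby starting point unless they terminate, and any prescribed superlinear estimate fails on a residual set of starting points, although the Q-order is two almost everywhere. Other equality-constrained programs give Q-orders arbitrarily close to one on open sets.

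**Key words** supercalmness · sequential quadratic programming · primal convergence · Q-order · convergence analysis.

**AMS Subject Classification** Primary: 90C55 · Secondary: 49J53, 65K05, 90C30.

## 1. Introduction

A multifunction $S\colon\mathbb R^n\rightrightarrows\mathbb R^n$ is *supercalm at $\bar x$ for $\bar x$*, in the terminology of Levy [10], if it is calm there with constants that can be made arbitrarily small by shrinking neighborhoods. Equivalently,

$$\|x'-\bar x\|\le\omega(\|x-\bar x\|)\,\|x-\bar x\|\quad\text{for all }x,x'\text{ near }\bar x\text{ with }x'\in S(x),\tag{1}$$

where $\omega$ is some *modulus*: a continuous function on $[0,\infty)$ that vanishes at zero and is positive elsewhere. If iterates $x_{k+1}\in S(x_k)$ converge to $\bar x$, then the errors $e_k:=\|x_k-\bar x\|$ converge Q-superlinearly, at a speed recorded by $\omega$. When all $e_k$ are positive, a coarser measure of speed is the *Q-order*

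$$\liminf_{k\to\infty}\frac{\log e_{k+1}}{\log e_k},\tag{2}$$

which is the supremum of the exponents $p$ with $e_{k+1}=O(e_k^p)$ (see [11, Chapter 9]). Newton-like methods with smooth data normally have a linear modulus, and hence Q-order at least two.

The main application in [10] is to SQP. The remarks after [10, Proposition 2.1] point out that the familiar quadratic rate of the usual SQP method concerns primal–dual pairs, and that typically only a superlinear rate can be guaranteed for the primal iterates. This suggests a question: *what modulus do the primal iterates of the usual method actually have, and does the answer improve when exceptional starting points are discarded?* No modulus can be expected for the more general method in [10], whose multipliers may converge arbitrarily slowly. The usual multipliers converge R-quadratically, however, so one might expect a primal Q-order of two, or at least some order above one.

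The quadratic theory goes back to Robinson [12, 13] and Josephy [9], and its hypotheses were weakened by Bonnans [2]. Primal superlinear convergence is studied in [1, 2, 5, 6, 14]. It is well understood that a component of an abstract Q-quadratic sequence need not be Q-quadratic (see [3, Chapter 14]), but this does not tell us which sequences SQP can generate.

The counterexamples closest to ours concern other algorithms. Byrd [4] and Yuan [16] showed that reduced Hessian methods can fail to be one-step superlinear. Recently Wu, Wang and Hu [15] showed that the primal errors of *stabilized* SQP can increase infinitely often, for starting points on a specially constructed curve. The usual method solves their example in one step. Our examples share with theirs the device of making the primal error temporarily much smaller than the multiplier error. We know of no earlier example in which the usual method, with exact Hessians, has primal Q-order below two at a regular minimizer of a smooth program.

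Section 2 derives the general primal estimates from calmness. Section 3 shows that no modulus is valid for all nearby trajectories of one cubic program with equality constraints. In that example, Q-order one is typical in the sense of Baire category but has probability zero. Section 4 contains the main result: for a polynomial program with two weakly active bounds, Q-order one occurs with probability tending to one as the starting point approaches the solution.

## 2. Primal Estimates for the Usual SQP Method via Calmness

Consider the program

$$\min f_0(x)\ \text{ over }x\in\mathbb R^n\text{ with }g(x)\in K,$$

where $K\subseteq\mathbb R^m$ is a product of copies of $\{0\}$ and $(-\infty,0]$. Let $\mathcal L(x,u):=f_0(x)+u\cdot g(x)$, and let $\bar z=(\bar x,\bar u)$ be a Karush–Kuhn–Tucker (KKT) pair.

**The Usual SQP Method:** Given $z=(x,u)$, the next iterate $z'=(x',u')$ is a KKT pair of the quadratic subproblem, that is,

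$$\begin{aligned}&\nabla f_0(x)+\nabla^2_{xx}\mathcal L(x,u)(x'-x)+\nabla g(x)^Tu'=0,\\&u'\in N_K\big(g(x)+\nabla g(x)(x'-x)\big).\end{aligned}\tag{3}$$

Throughout, $e_k:=\|x_k-\bar x\|$ and $E_k:=\|z_k-\bar z\|$. We use the KKT multifunction

$$\Sigma(p,q):=\{(x,u)\mid \nabla_x\mathcal L(x,u)=p,\ u\in N_K(g(x)+q)\}.$$

It is *calm at $0$ for $\bar z$* if $\|z-\bar z\|=O(\|(p,q)\|)$ for all small $(p,q)$ and all $z\in\Sigma(p,q)$ near $\bar z$. This holds when the multiplier is unique and the second-order sufficient condition is satisfied [2]. The basic inequality below is essentially known (compare [6, Section 12.4]).

**PROPOSITION 2.1** (primal estimates). *Assume that $f_0$ and $g$ have Lipschitz second derivatives near $\bar x$, and that $\Sigma$ is calm at $0$ for $\bar z$. Then there is $C>0$ such that*

$$\|z'-\bar z\|\le C\,\|x-\bar x\|\,\|z-\bar z\|\tag{4}$$

*whenever $z$ and $z'$ are near $\bar z$ and satisfy (3). For any SQP sequence $z_k\to\bar z$ with all $e_k>0$, the following hold:*

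(a) *$e_{k+1}=o(e_k)$ and $e_{k+2}=o(e_k^2)$.*

(b) *If $2^{-k}\log e_k$ is bounded, then $\log e_{k+1}/\log e_k\to2$.*

*Proof.* Put $d:=x'-x$. By (3), we have $z'\in\Sigma(p,q)$ for $q:=g(x)+\nabla g(x)d-g(x')$ and

$$p:=\nabla_x\mathcal L(x',u)-\nabla_x\mathcal L(x,u)-\nabla^2_{xx}\mathcal L(x,u)d+(\nabla g(x')-\nabla g(x))^T(u'-u).$$

Thus $\|(p,q)\|=O(\|d\|\,\|z'-z\|)$. Writing $e$, $E$, $E'$ for the errors in $x$, $z$, $z'$, calmness gives

$$E'\le C_1(e+E')(E+E')\le C_1eE+C_1(2E+E')E'.$$

Near $\bar z$ the last term can be absorbed on the left, which proves (4). Statement (a) follows from $e_{k+1}\le Ce_kE_k$ and $e_{k+2}\le CE_{k+1}^2\le C^3e_k^2E_k^2$.

For (b), set $\alpha_k:=-2^{-k}\log(Ce_k)$ and $\beta_k:=-2^{-k}\log(CE_k)$. By (4), we eventually have

$$0<\beta_k\le\alpha_k\le2\beta_{k+1}-\beta_k.$$

Hence $\beta_k$ is eventually nondecreasing. It is bounded by assumption, so it has a positive limit, and $\alpha_k$ has the same limit. □

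*Remark.* By (4), the primal iterates are Q-quadratic if the multipliers satisfy $\|u_k-\bar u\|=O(e_k)$. Least-squares multipliers achieve this for regular equality-constrained programs [7]. The slow steps below are therefore caused by the usual multiplier update.

We call $\bar z$ *regular* if the linear independence constraint qualification and the strong second-order sufficient condition hold there. In that case $\Sigma$ is calm, and each $z$ near $\bar z$ has exactly one successor $z'$ near $\bar z$, which satisfies $\|z'-\bar z\|=O(\|z-\bar z\|^2)$ [9, 13] (see also [8]).

All our examples are regular. Their subproblems have only one KKT pair for $z$ near $\bar z$, because the active constraint gradients are independent and the objective is strongly convex on the linearized equality constraints. So the iteration is unambiguous, and we always work in a ball where $\|z'-\bar z\|\le\frac12\|z-\bar z\|$.

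For a polynomial $P$ in $z$, we write

$$[P]:=P(z)+\nabla P(z)\cdot(z'-z).$$

With equality constraints only, (3) says that $[\partial\mathcal L/\partial\xi]=0$ for every primal or dual variable $\xi$. A bound $\xi\ge0$ can be left out of $\mathcal L$, since its multiplier does not affect the next subproblem. The equation for that variable then becomes $\xi'=(\xi'-[\partial\mathcal L/\partial\xi])_+$.

## 3. Equality Constraints and Moduli of Supercalmness

Consider the following program in $x=(a,b,v,s)$:

$$\min\ \tfrac12v^2+sa^2\quad\text{with}\quad a+2ab-b^2=0,\quad b+ab+2b^2=0,\quad s+bv=0.\tag{5}$$

Its feasible set is the $v$-axis. The minimizer is the origin, all multipliers there vanish, and $\bar z=0$ is regular.

**THEOREM 3.1** (no modulus). *For the program (5), there are an open ball $Z\subseteq\mathbb R^7$ about $\bar z$ and a null set $T\subseteq Z$ such that the primal iterates reach $\bar x$ in finitely many steps exactly when $z_0\in T$, and the following hold:*

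(a) *For every $z_0\in Z\setminus T$, we have $\limsup e_{k+1}/e_k^2=\infty$.*

(b) *For each modulus $\omega$, the points $z_0\in Z\setminus T$ with*

$$\limsup_{k\to\infty}\frac{e_{k+1}}{\omega(e_k)\,e_k}=\infty$$

*form a residual subset of $Z$. In particular, the primal Q-order is one on a residual set.*

(c) *For almost every $z_0\in Z$, the primal Q-order is two.*

*Proof.* Let $\lambda$ be the multiplier of the last constraint. The equations for $s$, $v$ and $\lambda$ give

$$\lambda'=a^2-2aa',\qquad v'=b(\lambda-\lambda')-b'\lambda,\qquad s'=b(v-v')-b'v.\tag{6}$$

In terms of $\zeta:=a+ib$, the first two constraints read $\zeta+(2+i)b\zeta=0$. Their linearization is $\zeta'=(b-b')h$, where $h:=(2+i)\zeta/(1+(2+i)b)$. Taking imaginary parts gives $b-b'=b/(1+\operatorname{Im}h)$, so

$$\zeta'=(2+i)\,b\,\zeta\,U(\zeta)\tag{7}$$

for a smooth function $U$ with $U(0)=1$. The other two multipliers do not enter (6) or (7).

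Let $\alpha:=\arg(2+i)$. The ratio $\alpha/\pi$ is irrational, since $e^{2i\alpha}=(3+4i)/5$ is not a root of unity. Put $r_k:=|\zeta_k|$, and for $\zeta_0=r_0e^{i\theta_0}\ne0$ define

$$\theta_{k+1}:=\theta_k+\alpha+\arg U(\zeta_k).$$

Then $\zeta_k\in\mathbb Re^{i\theta_k}$. After shrinking $Z$, we have $|\arg U(\zeta_k)|\le1/20$ and

$$|b_k|=r_k|\sin\theta_k|,\qquad r_{k+1}\asymp r_k|b_k|,\qquad r_{k+1}\le\tfrac14|b_k|.\tag{8}$$

Here $\asymp$ means comparability with absolute constants.

By a *circle* we mean a curve in $Z$ on which $r_0>0$ and the coordinates other than $\zeta_0$ are fixed. The map (7) has Lipschitz constant at most $1/2$ near zero. Hence the sums $\sum_{j<k}\arg U(\zeta_j)$ converge uniformly and have a common Lipschitz constant as functions of $\zeta_0$. For small $Z$, it follows that on every circle

$$\tfrac12\le d\theta_k/d\theta_0\le\tfrac32\quad\text{and}\quad\theta_k-k\alpha\text{ converges uniformly.}\tag{9}$$

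Let $T$ be the set where some $\zeta_k$ vanishes. By (6) and (7), $\zeta_k=0$ implies $x_{k+1}=0$, so $T$ is exactly the set of finite termination. By (8) and (9), each closed set $\{\zeta_k=0\}$ meets each circle in finitely many points. Thus $T$ is null and meager.

We claim that if $z_0\notin T$, $j\ge2$ and $\varepsilon:=|\sin\theta_j|\le1/20$, then

$$e_{j+1}\asymp\varepsilon r_j^2\qquad\text{and}\qquad e_{j+2}\ge c\,r_j^2\,e_{j+1}\tag{10}$$

for an absolute constant $c>0$. Modulo $\pi$, the angles $\theta_{j-2}$, $\theta_{j-1}$, $\theta_{j+1}$ are close to $-2\alpha$, $-\alpha$, $\alpha$, so their sines are at least $1/4$ in absolute value. Therefore

$$r_{j-1}\asymp r_{j-2}^2,\qquad r_j\asymp r_{j-1}^2,\qquad |b_{j+1}|\asymp r_{j+1}\asymp\varepsilon r_j^2.$$

For $k\ge1$, (6) and (8) give

$$|\lambda_k|\le2r_{k-1}^2,\qquad v_{k+1}=O(r_{k-1}^2|b_k|),\qquad s_{k+1}=O\big((|v_k|+|v_{k+1}|)\,|b_k|\big).$$

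Thus $v_j=O(r_j)$, and both $v_{j+1}$ and $s_{j+1}$ are $O(\varepsilon r_j^2)$. This proves the first part of (10). Moreover, $\lambda_{j+1}\ge r_j^2/2$ and $|\lambda_{j+2}|\le r_j^2/8$, so

$$|v_{j+2}|\ge|b_{j+1}|\big(\tfrac34\lambda_{j+1}-|\lambda_{j+2}|\big)\ge\tfrac14r_j^2|b_{j+1}|,$$

which proves the second part.

To show (a), note that (9) and the irrationality of $\alpha/\pi$ give $\liminf|\sin\theta_j|=0$. By (10), the quotient $e_{j+2}/e_{j+1}^2$ is at least a constant times $1/|\sin\theta_j|$ at the corresponding indices.

To show (b), let $G_N$ be the open set of $z_0\in Z$ for which some $k\ge N$ satisfies $e_k>0$ and $e_{k+1}>N\omega(e_k)e_k$. It suffices to prove that $G_N$ is dense. Any nonempty open subset of $Z$ contains an arc $J$ of a circle on which $\sin\theta_k\ne0$ for all $k\le N+1$. By (9), the intervals $\theta_k(J)-k\alpha$ eventually contain a fixed interval. So some $\theta_k(J)$ contains a multiple of $\pi$.

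Choose $z^*\in J$ accordingly, and let $j>N+1$ be the first index with $\sin\theta_j=0$ at $z^*$. Then $r_j>0$ at $z^*$. As $z_0\to z^*$ in $J\setminus T$, (10) shows that $e_{j+1}\to0$ while $e_{j+2}/e_{j+1}$ stays bounded away from zero. Such points eventually lie in $G_N$, as required. Choosing $\omega(e)=1/\log(2+1/e)$ gives Q-order one.

To show (c), note from (9) that on each circle the angles $\theta_0$ with $|\sin\theta_k|<k^{-2}$ have measure $O(k^{-2})$. By the Borel–Cantelli lemma and Fubini's theorem, $\sum2^{-k}\log|\sin\theta_k|$ converges for almost every $z_0$. Then $2^{-k}\log r_k$ is bounded by (8), and Proposition 2.1(b) applies. □

*Remark.* Part (b) shows that no single multifunction satisfying (1), with any modulus, can represent the tails of all nearby primal sequences for (5). Each of these sequences nevertheless converges superlinearly.

### 3.1. Orders Close to One on Open Sets

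Changing the first two constraints gives small Q-orders on sets of positive measure.

**PROPOSITION 3.1** (open sets). *For an integer $p\ge3$, consider*

$$\min\ \tfrac12v^2+sa^2\quad\text{with}\quad a+\frac{b^p}{p-1}=0,\quad b+\frac{a^p}{p-1}=0,\quad s+bv=0,$$

*for which $\bar z=0$ is regular. From every sufficiently small $z_0$ with $|b_0|<\frac12|a_0|^{p-1}$, the primal iterates do not terminate and have Q-order at most $1+3/(p-1)$.*

*Proof.* The equations (6) still hold, and

$$a'=b^p-\tfrac p{p-1}b^{p-1}b',\qquad b'=a^p-\tfrac p{p-1}a^{p-1}a'.$$

If $|b|<\frac12|a|^{p-1}$ and $a$ is small, these give $b'=a^p(1+O(a))$ and

$$|a'|\le|b|^{p-1}(|b|+2|b'|)\le2^{1-p}|a|^{p(p-1)}<\tfrac12|b'|^{p-1}.$$

By symmetry, the initial inequality recurs at every even $k$. For such $k$, (6) gives $e_{k+1}=O(|a_k|^{p-1})$. Also $\lambda_{k+1}\sim a_k^2$ and $b_{k+1}\sim a_k^p$, while $\lambda_{k+2}=o(\lambda_{k+1})$ and $b_{k+2}=o(b_{k+1})$. Hence $v_{k+2}\sim a_k^{p+2}$, and the Q-order is at most $(p+2)/(p-1)$. □

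## 4. Q-Order One from Most Starting Points

For $x=(y,t,v,s,w)\in\mathbb R^5$, define

$$f_0(x):=\tfrac12(y^2+t^2+v^2)+(y+v)w^2+\tfrac12tw^3+\tfrac1{15}(1-v)y^5-\tfrac13y^3t^2+st^{14},$$

and consider

$$\min f_0(x)\quad\text{with}\quad g_1:=s+\tfrac12v^2=0,\quad g_2:=w+\tfrac15w^6=0,\quad y\ge0,\quad v\ge0.\tag{11}$$

The origin is a KKT point with zero multipliers. The four constraint gradients there are independent, and $\nabla^2f_0(0)$ is the identity on the subspace $s=w=0$. So the origin is a regular local minimizer, at which both bounds are weakly active. We write $z=(x,\lambda,\mu)\in\mathbb R^7$, where $\lambda$ and $\mu$ are the multipliers of $g_1$ and $g_2$.

**THEOREM 4.1** (typical Q-order one). *For the program (11), there is a constant $C$ with the following property for all sufficiently small $r>0$. From every starting point in the ball $\|z_0\|\le r$, outside a subset of relative volume at most $Cr^{1/6}$, the primal iterates converge to zero without terminating, and*

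$$e_{k+1}\ge e_k\exp\big(-|\log e_k|^{9/10}\big)\tag{12}$$

*for infinitely many $k$. In particular, their Q-order is exactly one.*

Apart from an equation that determines $\mu'$, the iteration is

$$\begin{aligned}
y'&=\big(-[w^2]-\tfrac13[(1-v)y^4]+[y^2t^2]\big)_+,&\qquad \lambda'&=13t^{14}-14t^{13}t',\\
t'&=-\tfrac12[w^3]+\tfrac23[y^3t]-14[st^{13}],& s'&=\tfrac12v^2-vv',\\
v'&=\big(-[w^2]+\tfrac1{15}[y^5]-[\lambda v]\big)_+,& w'&=w^6/(1+\tfrac65w^5).
\end{aligned}\tag{13}$$

In particular,

$$-[w^2]=w^2(1+O(w^5)),\qquad-\tfrac12[w^3]=w^3(1+O(w^5)),\qquad|w'|\le2w^6.\tag{14}$$

The design is as follows. The variable $w$ evolves by itself with order six. It seeds the pair $(y,t)$, which then evolves with order four while its angle doubles at each step. The initial angle is tiny, so the pair survives for many steps, and $w$ becomes far smaller than $t$. Eventually the bound $y\ge0$ becomes active, and the primal error falls to a level determined by $w$. The multiplier $\lambda$ retains a power of $t$ for one more iteration, and the step $v'\approx\lambda v$ is then slow.

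Call $k\ge1$ a *restart* if $\rho:=|w_{k-1}|$ is positive and

$$e_k\le\rho,\qquad\big|y_k/\rho^2-1\big|\le\rho^{1/3},\qquad\big||t_k|/\rho^3-1\big|\le\rho^{1/3}.\tag{15}$$

Call a number $\rho>0$ *admissible* if

$$\operatorname{dist}\big(\log_2(4\sqrt3\,\rho/\pi),\mathbb Z\big)\ge\rho^{1/6}.\tag{16}$$

**LEMMA 4.1** (one cycle). *There is $r_0>0$ such that if $\|z_0\|\le r_0$, $k$ is a restart, and $\rho=|w_{k-1}|$ is admissible, then there is a later restart at which (12) holds.*

*Proof.* All implied constants are absolute, and we decrease $r_0$, and hence $\rho$, as needed. Put

$$\gamma:=\rho^{1/6},\qquad\phi_i:=2^{i-k}\sqrt3\,\rho.$$

Let $\ell=k+N$ be the first index with $\phi_\ell>\pi/4$. Then $N=\log_2(1/\rho)+O(1)$, and (16) gives

$$\phi_i\le\frac\pi4-\frac\gamma2\quad(i<\ell),\qquad\frac\pi4+\frac\gamma2\le\phi_\ell\le\frac\pi2-\gamma.\tag{17}$$

When $y_i>0$, define $\theta_i\in[0,\pi/2)$ by $\tan\theta_i=\sqrt3|t_i|/y_i$. We prove by induction that, for $k\le i\le\ell$,

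$$0<y_i\le2^{k+1-i}\rho^2,\qquad|w_i|\le y_i^{8/3},\qquad|\theta_i/\phi_i-1|\le\rho^{1/4}.\tag{18}$$

For $i=k$ this follows from (14) and (15), which in fact give $\theta_k/\phi_k=1+O(\rho^{1/3})$.

*Estimates for one step.* Assume that (18) holds up to $i$, and drop the index $i$. By (17) and (18), we have $\rho\le\theta\le\pi/2-\gamma/2$. Since $y\le2\rho^2$, this implies

$$y^2\le|t|\le y^{9/10}.$$

With $M:=\max\{y,|t|\}$, the equations (13) give

$$|y'|+|t'|=O(w^2+M^4)+O(M^3)\,(|y'|+|t'|).$$

Hence $|y'|+|t'|\le y^3$. Both $y'/y$ and $t'/t$ are therefore $O(y)$, so every monomial $P$ in $y$ and $t$ that occurs in (13) satisfies

$$[P]=(1-\deg P)\,P\,(1+O(y)).$$

In particular $\lambda'=O(t^{14})$. Since $w^2\le y^{16/3}$, the equation for $v'$ shows that

$$v'>0\quad\Longrightarrow\quad(1+\lambda)v'\le(\lambda-\lambda')v-\tfrac15y^5.\tag{19}$$

As $v\ge0$ and the multipliers are small, this gives $0\le v'\le v\le\rho$.

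Next, $[vy^4]=O((v+v')y^4)$, while $[st^{13}]=O(t^{13})$ and $w^3$ are both $O(y^4|t|)$. With $\kappa:=y+v+v'=O(\rho)$, we obtain

$$y'=\big(y^4(1+O(\kappa))-3y^2t^2(1+O(\kappa))\big)_+,\qquad t'=-2y^3t\,(1+O(\kappa)).\tag{20}$$

In terms of $\theta$, this reads

$$y'=\frac{y^4}{\cos^2\theta}\big(\cos2\theta+O(\kappa)\big)_+,\qquad\sqrt3\,|t'|=\frac{y^4}{\cos^2\theta}\sin2\theta\,(1+O(\kappa)).\tag{21}$$

*The induction step.* If $i<\ell$, then $\cos2\theta_i\ge\gamma/4$ by (17) and (18). This is much larger than $\kappa_i$, so (21) gives

$$y_i^5\le y_{i+1}\le3y_i^4,\qquad\theta_{i+1}=2\theta_i(1+O(\kappa_i)).\tag{22}$$

The first bound in (18) follows for $i+1$. So does the second, because $|w_{i+1}|\le|w_i|^5\le y_{i+1}^{8/3}$.

For the third bound, we need to sum the errors $\kappa_i$. At $i=k$, (20) gives $y_{k+1}\asymp\rho^8$. Thus $y_{k+1}^5\asymp\rho^{40}$, whereas $\lambda_{k+1}$ and $\lambda_{k+2}$ are $O(\rho^{42})$. By (19), $v_{k+2}=0$, and $v$ then remains zero for as long as (19) applies. Consequently $\kappa_k+\dots+\kappa_i=O(\rho)$, and (22) gives

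$$\theta_{i+1}/\phi_{i+1}=1+O(\rho^{1/3}).$$

This completes the induction. It also shows that $v_i=0$ for $k+2\le i\le\ell+1$.

*The collapse.* At $i=\ell$ we have $\cos2\theta_\ell\le-\gamma/4$. With $j:=\ell+1$, (20)–(22) give

$$y_j=0,\qquad|t_j|\ge y_\ell^5\ge\rho^{3\cdot5^{N+1}}.$$

On the other hand, (14) gives $0<|w_j|\le(2\rho)^{6^{N+2}}$. Therefore

$$-\log|t_j|=O(N5^N),\qquad-\log|w_j|\ge6^N,\tag{23}$$

and in particular $|w_j|\le t_j^{14}$.

Since $v_{j-1}=v_j=0$, we have $s_j=s_{j+1}=0$. At step $j$, all bracketed terms in (13) that involve $y$ or $s$ vanish, leaving

$$y_{j+1}=w_j^2(1+O(w_j^5)),\qquad t_{j+1}=w_j^3(1+O(w_j^5)),\qquad v_{j+1}=\frac{y_{j+1}}{1+\lambda_j}.$$

Thus $j+1$ is a restart, with $v_{j+1}\asymp w_j^2$ and $e_{j+1}\le2v_{j+1}\le|w_j|$.

*The slow step.* Because $t_{j+1}/t_j$ is small, (13) gives $\lambda_{j+1}\ge12t_j^{14}$. Also $\lambda_{j+2}=O(|w_j|^{39})$. At step $j+1$ we have $[y^5]=O(w_j^8)$ and $-[w^2]\ge0$, so

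$$(1+\lambda_{j+1})v_{j+2}\ge(\lambda_{j+1}-\lambda_{j+2})v_{j+1}-O(w_j^8)\ge10\,t_j^{14}v_{j+1}.$$

Hence $e_{j+2}\ge t_j^{14}e_{j+1}$. Since $6^{9/10}>5$ and $N$ is large, (23) gives

$$-\log t_j^{14}\le6^{9N/10}\le|\log e_{j+1}|^{9/10}.$$

This is (12) at the restart $j+1$. □

*Proof of Theorem 4.1.* Suppose that $\|z_0\|\le r$ and $\rho:=|w_0|\ge r^{7/6}$. Then $e_1=O(r^2)$, and (13) gives

$$y_1=w_0^2+O(r^4),\qquad t_1=w_0^3+O(r^4).$$

The relative errors are $O(r^{1/2})$, which is smaller than $\rho^{1/3}$ for small $r$. So $1$ is a restart. No $w_k$ vanishes, so the iterates do not terminate. If every $|w_k|$ is admissible, Lemma 4.1 gives infinitely many indices satisfying (12). The Q-order is then at most one, and it is at least one by Proposition 2.1(a).

It remains to estimate the excluded values of $w_0$. Fix the sign of $w_0$ and a range $2^{-q-1}\le|w_0|\le2^{-q}$ with $q$ a large integer. Put $\xi_k:=\log_2|w_k|$. By (13),

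$$|w_k|\le2^{-q-k},\qquad d\xi_{k+1}/d\xi_k=6(1+O(w_k^5)).$$

Therefore

$$\tfrac12\,6^k\le d\xi_k/d\xi_0\le2\cdot6^k.$$

As $\xi_0$ runs through its unit interval, $\xi_k$ runs monotonically through an interval of length at most $2\cdot6^k$. Condition (16) can fail for $|w_k|$ only when $\xi_k$ is within $2^{-(q+k)/6}$ of a fixed translate of $\mathbb Z$. The corresponding values of $\xi_0$ thus have measure $O(2^{-(q+k)/6})$.

Summing over $k$, and then over the dyadic ranges that meet $[-r,r]$, shows that the excluded $w_0$ have measure $O(r^{7/6})$. The same bound holds for the interval $|w_0|<r^{7/6}$. Under the uniform distribution on the ball, $w_0$ has density $O(1/r)$, which gives the stated relative volume. □

### 4.1. The Convex Case

The behavior in Theorem 4.1 survives a reformulation that makes the program convex.

**COROLLARY 4.1** (convex program). *Let $\hat f_0:=f_0+(s-\frac12)g_1+(w-1)g_2$. For sufficiently small $\delta>0$, the program*

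$$\min\hat f_0(x)\quad\text{with}\quad g_1(x)\le0,\quad g_2(x)\le0,\quad y\ge0,\quad v\ge0,\quad\|x\|_\infty\le\delta$$

*has convex constraints and an objective that is strongly convex on the feasible set. Its minimizer $\bar x=0$ is regular, with multipliers $(\frac12,1)$ for $(g_1,g_2)$. The conclusion of Theorem 4.1 holds for balls centered at $(\bar x,\frac12,1)$.*

*Proof.* The functions $g_1$ and $g_2$ are convex, and $\nabla^2\hat f_0(0)=\operatorname{diag}(1,1,\frac12,2,2)$. This gives the assertions about convexity and regularity. The new Lagrangian is

$$\hat{\mathcal L}(x,\hat\lambda,\hat\mu)=\mathcal L\big(x,\ \hat\lambda+s-\tfrac12,\ \hat\mu+w-1\big).$$

Linearization commutes with this affine substitution. The substitution adds $[g_1]$ to the equation for $s$ and $[g_2]$ to the equation for $w$, and both terms vanish along the iterates for (11). The transformed iterates have positive multipliers $\hat\lambda$, $\hat\mu$ and lie inside the box. They therefore satisfy the KKT conditions of the new subproblems, which are strongly convex. Hence the two programs generate the same primal sequences. Finally, the substitution preserves volume and changes distances by bounded factors, so the volume estimate carries over. □

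*Remarks.* At a step satisfying (12), an iterate with $d$ correct digits gains only $O(d^{9/10})$ more. Such steps are necessarily occasional, since Proposition 2.1(a) says that two steps eventually at least double the number of correct digits. Those constructed above are extremely sparse, and the results concern asymptotic rates in exact arithmetic.

Our programs are specially constructed, and we make no claim about generic problem data. The proof of Theorem 4.1 uses the weakly active bounds in an essential way. Under strict complementarity, Section 3 gives order one on a residual set and orders arbitrarily close to one on open sets. We do not know whether a regular polynomial program with strict complementarity can have primal Q-order exactly one on a set of positive measure.
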